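# Identification in Recursive SEM without an Acyclic Dependence Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the coefficients of a recursive structural equation model (SEM) are determined by the covariances of its variables. Brito and Pearl proved that they are if every variable has an auxiliary set and the resulting dependence graph is acyclic. Later graphical criteria for general diagrams still solve for one variable at a time. We give a condition that needs no such order. Each variable receives several auxiliary sets, with weights chosen so that no bidirected arc or error variance is overloaded. If every variable gets total weight at least one, only finitely many parameterizations fit the data, and every variable with weight above one has its coefficients identified. The dependence graph and the number of parents are unrestricted, and the condition can be tested in deterministic polynomial time. It identifies models in which the half-trek, auxiliary cutset and determinantal criteria identify no coefficient. On a class of diagrams with unbounded in-degree, the resulting test is necessary and sufficient.

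## 1 Introduction

A linear SEM writes each observed variable as a linear function of its direct causes plus an error, and declares certain pairs of errors uncorrelated. Its coefficients can be estimated as causal effects only if the covariance matrix determines them.

As an example, take ten treatments and ten outcomes arranged in a ring, each outcome responding to two neighboring treatments:

$$y_i=a_ix_i+b_ix_{i+1}+e_i,\qquad i\in\mathbb Z/10. \tag{1}$$

The treatments may be correlated with each other and with every $e_j$. The only restriction is that the $e_i$ are mutually uncorrelated.

This model has no instrument. Any two of the errors would serve as instruments for a third equation, but an error cannot be computed until its own equation has been solved, so there is no equation to start from. We will see that the model is identified all the same.

### 1.1 Related Work

Brito and Pearl [2] attach an auxiliary set to each variable, and use a *dependence graph* to record which variables must be solved before which. Their Theorem 3 gives identification when this graph is acyclic. They leave open what happens when its cycles overlap.

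The half-trek criterion of Foygel, Draisma and Drton [6] contains that theorem. It has been extended by decomposition [5], auxiliary variables [3], edgewise and determinantal criteria [15], instrumental cutsets [11] and auxiliary cutsets [12]. Each step of these methods solves linear equations for effects on a single variable. In the other direction, [6] shows that a model has infinitely many solutions unless auxiliary sets can be chosen without using a pair of variables twice. A similar assignment condition appears in Hausman, Newey and Taylor [9].

Cyclic dependence is understood when the directed edges form a rooted tree [14, 8], and van der Zander [13] recently gave a complete graphical criterion for that case. These results rely on each variable having one unknown coefficient. Algebraic methods apply to all diagrams [7, 4, 10], but the known complete algorithms take exponential time.

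The work closest to ours is [13]. It also describes a second solution relative to the true one and counts the equations that are linearly independent. Proving generic uniqueness by a dimension count is a standard device, used for example in phase retrieval [1].

### 1.2 Overview of Results

The main result is Theorem 1, which replaces acyclicity with a packing condition on weighted auxiliary sets. To our knowledge, it is the first graphical condition that resolves arbitrarily overlapping cycles among variables with several unknown coefficients.

It follows that in any recursive model, sufficiently many disjoint auxiliary sets per variable imply identification (Corollary 1). Theorem 2 gives a polynomial-time test that contains the conditions of [2] and [6] and can be run on top of any other criterion. Proposition 1 shows that the gain is strict. Theorem 3 gives classes of diagrams on which our conditions are also necessary.

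The idea is to fix a candidate second solution and read its equations as linear constraints on the error covariances. If it imposes more independent constraints than it has degrees of freedom, generic covariances cannot satisfy them. We bound both numbers from the diagram.

## 2 Background

### 2.1 Structural Equation Models and Identification

A recursive model on $V=\{1,\dots,n\}$ has equations

$$X_v=\sum_{p\to v}\lambda_{pv}X_p+\varepsilon_v,$$

where $p\to v$ implies $p<v$. The errors have a positive definite covariance matrix $\Omega=(\omega_{ab})$ with prescribed zeros. A *parameterization* is a pair $\theta=(\Lambda,\Omega)$. With $\Pi=(I-\Lambda)^{-1}$, we have $X_p=\sum_u\Pi_{up}\varepsilon_u$. Two parameterizations are *equivalent* if they give the same covariance matrix $\Pi^T\Omega\Pi$.

**Definition 1 (Identification).** *A model is $k$-identified if almost every $\theta$ has at most $k$ equivalent parameterizations, itself included. It is identified if it is 1-identified. An edge is identified if, for almost every $\theta$, all parameterizations equivalent to $\theta$ give it the same coefficient.*

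### 2.2 Graphical Representation

The causal diagram has the directed edges $p\to v$, and an arc $a\leftrightarrow b$ wherever $\omega_{ab}$, $a\ne b$, is free. We call $a$ and $b$ *linked* if $a=b$ or $a\leftrightarrow b$. A *link* is an unordered linked pair, so links correspond to the free entries of $\Omega$. An unlinked pair is a *restriction*. A *chain* is a directed path, possibly a single vertex. Every variable counts as its own ancestor and descendant.

Throughout, some set of identified edges, possibly empty, is marked as *solved*. Let $P_v$ be the set of parents $p$ for which $p\to v$ is unsolved. The variable $v$ is *solved* if $P_v=\emptyset$. A chain into $v$ is *live* if it is the single vertex $v$ or its last edge is unsolved.

### 2.3 Equations for a Second Parameterization

Fix $\theta$, and let $\delta=(\delta_{pv})$ be a complex vector indexed by the unsolved edges. Define $r_v$ and the unit triangular matrix $T$ by

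$$r_v=\varepsilon_v+\sum_{p\in P_v}\delta_{pv}X_p=\sum_uT_{vu}\varepsilon_u .$$

For a restriction $e=\{v,w\}$, put

$$\ell_e=\sum_{a,b}T_{va}T_{wb}\,\omega_{ab}. \tag{2}$$

This expression has degree at most two in $\delta$ and is linear in $\Omega$.

**Lemma 1.** *The parameterizations $\theta'$ that are equivalent to $\theta$ and agree with it on the solved edges correspond, through $\delta=\lambda-\lambda'$, to the real $\delta$ with $\ell_e=0$ for all restrictions $e$.*

Indeed, $r_v=X_v-\sum_p\lambda'_{pv}X_p$. So the only error covariance that reproduces the data together with $\Lambda'$ is $T\Omega T^T$. This matrix is positive definite, and its entries at the restrictions are the $\ell_e$.

## 3 Analysis of Identification

We first isolate the equations that concern a given set of variables. We then bound how many of them are nontrivial and how many are linearly independent. Proofs not given in this section are in Appendix A.

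### 3.1 Basic Systems of Equations

A *block* is a set $A$ of unsolved variables. A variable $w$ is *available* to $v\in A$ if $\{v,w\}$ is a restriction and at least one of the following holds:

1. $w\in A$;
2. $w$ is solved;
3. no ancestor of $w$ is linked to $v$.

The half-trek criterion permits cases 2 and 3. Case 1 admits cyclic dependence.

**Lemma 2.** *Let $\delta$ correspond to $\theta'$ as in Lemma 1, and replace $\delta_{pw}$ by $0$ for all $w\notin A$. The resulting vector satisfies $\ell_{\{v,w\}}=0$ whenever $w$ is available to $v\in A$.*

In cases 1 and 2, neither $r_v$ nor $r_w$ changes. Otherwise $w\notin A$, and we need $\mathrm{Cov}(r_v,\varepsilon_w)=0$. The error $\varepsilon_w$ is a combination of the $X_u$ with $u$ an ancestor of $w$, and hence of the original residuals $r_u$ for these $u$. In case 3, each of these is uncorrelated with $r_v$.

### 3.2 Auxiliary Sets and Linear Independence

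We use auxiliary sets in the half-trek form of [6].

**Definition 2 (Auxiliary Set).** *A set $Y$ of $|P_v|$ variables, none linked to $v$, is an auxiliary set for $v$ if there are vertex-disjoint chains $C_w$, $w\in Y$, such that $C_w$ starts at a vertex linked to $w$ and ends in $P_v$.*

Write $M_{pw}=\mathrm{Cov}(X_p,\varepsilon_w)=\sum_u\Pi_{up}\omega_{uw}$. The next lemma is essentially from [6].

**Lemma 3.** *A set $Y$ of $|P_v|$ variables, none linked to $v$, is an auxiliary set for $v$ if and only if $\det M_{P_v,Y}$ is a nonzero polynomial in $\theta$.*

Auxiliary sets alone cannot guarantee identification, however many there are. Consider the *star* with $s\to v_i$ and $s\leftrightarrow v_i$ for $i=1,\dots,m$, and no other edges. Each $v_i$ has $m-1$ disjoint auxiliary sets. The equations are

$$\delta_i\omega_{sv_j}+\delta_j\omega_{sv_i}+\delta_i\delta_j\omega_{ss}=0,$$

and $\delta_i=-2\omega_{sv_i}/\omega_{ss}$ satisfies all of them. Here many equations depend on the same few links. The next definition measures this sharing.

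**Definition 3 (Front Link).** *A link is a front link of the restriction $\{v,w\}$ if it can be written as $\{a,b\}$, with live chains $C$ from $a$ to $v$ and $D$ from $b$ to $w$, so that $(a,b)$ is the only linked pair in*

$$(C\times\{b,w\})\ \cup\ (\{a,v\}\times D).$$

*The congestion $\kappa$ is the largest number of restrictions that share a front link.*

Informally, the front links are the first links met on walking up from $v$ and $w$. If all of $P_v$ is linked to $w$ and all of $P_w$ is linked to $v$, then these links are the only front links. The reason is that a nontrivial live chain into $v$ passes through $P_v$, and likewise for $w$.

Order the links by their larger endpoint, breaking ties by the smaller one. Let $S_v=\{u:T_{vu}\neq0\}$.

**Lemma 4.** *Fix $\Lambda$ and $\delta$, and regard $\ell_{\{v,w\}}$ as a linear form in the free entries of $\Omega$. If $S_v\times S_w$ contains a linked pair, the form is nonzero and the largest link occurring in it is a front link of $\{v,w\}$. Otherwise the form is zero.*

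Forms with different largest links are linearly independent. Lemma 4 therefore bounds the rank of the equations from below, for every $\delta$.

### 3.3 Model Identification Using Weighted Auxiliary Sets

**Definition 4 (Packing).** *Let $A$ be a block. Give a weight $x(v,Y)\ge0$ to each $v\in A$ and each auxiliary set $Y$ for $v$ whose members are available to $v$. All other weights are zero. The use of a restriction $e=\{v,w\}$ is*

$$u(e)=\sum_{Y\ni w}x(v,Y)+\sum_{Y\ni v}x(w,Y).$$

*The load of a link is the sum of $u(e)$ over the restrictions $e$ of which it is a front link. The weights form a packing if every load is at most $1$ and every $v\in A$ has total weight $t_v=\sum_Yx(v,Y)\ge1$.*

**Theorem 1.** *Let $A$ be a block with a packing, and let $d=\sum_{v\in A}|P_v|$.*

*(a) For almost every $\theta$, the vector of coefficients of the edges into $A$ takes at most $2^d$ values on the parameterizations equivalent to $\theta$.*

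*(b) If $t_v>1$, all edges into $v$ are identified.*

Take $A$ to be the set of all unsolved variables, and give each of them a family of disjoint auxiliary sets with weight $1/(2\kappa)$ per set. Every use is then at most $1/\kappa$, so every load is at most $1$. This gives a condition that can be checked for each variable separately.

**Corollary 1.** *Let $\kappa\ge1$. If every unsolved variable has $2\kappa$ pairwise disjoint auxiliary sets, the model is $k$-identified for some $k$. If every unsolved variable has $2\kappa+1$ of them, the model is identified.*

If no variable has more than $\Delta$ descendants, then $\kappa\le\Delta^2$, whatever the bidirected arcs are. One auxiliary set per variable is always necessary, and in such models $2\Delta^2+1$ disjoint ones suffice, regardless of the size of the model.

The bound $2\kappa+1$ is optimal up to a factor of two. The star has congestion $m-1$ and $m-1$ disjoint auxiliary sets per variable, and is not identified. For $\kappa=1$ the bound is exact (Section 3.4).

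To obtain a test, start with any set of identified edges marked as solved, and apply the following rules until neither applies.

* **Rule 1.** If an unsolved $v$ has an auxiliary set whose members are available to it in the block $\{v\}$, mark the edges into $v$ as solved.
* **Rule 2.** If the block of all unsolved variables has a packing with $t_v>1$, mark the edges into $v$ as solved.

Rule 1 is the half-trek step of [6], and Rule 2 is new.

**Theorem 2.** *The test runs in deterministic polynomial time and marks only identified edges. If it marks all edges, the model is identified. It marks all edges of every diagram that satisfies the half-trek criterion, and hence of every diagram that satisfies the condition of Brito and Pearl.*

Since the test may start from the output of any other criterion, nothing obtainable by earlier methods is lost. To see what is gained, let $R(m,d)$, $2\le d\le m$, be the ring with parentless treatments $x_i$ and outcomes $y_i$, $i\in\mathbb Z/m$. The parents of $y_i$ are $x_i,\dots,x_{i+d-1}$. All pairs are joined by bidirected arcs, except pairs of outcomes. Model (1) is $R(10,2)$.

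**Proposition 1.** *If $m>2d^2+1$, the test identifies $R(m,d)$. On the other hand:*

*(i) no outcome has an instrument, given any conditioning set;*

*(ii) with no coefficient known in advance, the determinantal criterion [15, Theorem 3.8] applies to no edge.*

Auxiliary variables are built from effects that have already been identified. So the half-trek and edgewise criteria and the methods of [3, 11, 12] all need an instrument, possibly a conditional one, for their first step. By (i) and (ii), none of them identifies a coefficient of $R(m,d)$, even together with the determinantal criterion.

Decomposition [5] does not help either. Every ancestral subdiagram containing a directed edge is connected by bidirected arcs, and the proofs of (i) and (ii) apply to it unchanged.

### 3.4 When the Conditions Are Necessary

An *assignment* is a choice of one auxiliary set $Y_v$ for each unsolved $v$ such that $w\in Y_v$ and $v\in Y_w$ never both hold.

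A restriction $e=\{v,w\}$ is *active* if some live chains into $v$ and into $w$ start at linked vertices. Otherwise $\ell_e$ vanishes identically. For an active restriction, put

$$L(e)=\{\{p,w\}:p\in P_v\}\cup\{\{q,v\}:q\in P_w\},\qquad Q(e)=\{\{p,q\}:p\in P_v,\ q\in P_w\}.$$

Call the diagram *unentangled* if, for every active restriction $e$:

* the pairs in $L(e)$ are bidirected arcs, and the pairs in $Q(e)$ are links;
* $L(e)$ is disjoint from $L(f)\cup Q(f)$ for every other active restriction $f$.

This places no bound on depth or on the number of parents.

**Theorem 3.** *Fix the set of solved edges.*

*(a) A model that is $k$-identified for some $k$ has an assignment. If $\kappa\le1$, the converse holds.*

*(b) If the diagram is unentangled, the model is identified if and only if the test marks all edges.*

The first sentence of (a) is the necessary condition of [6]. The contribution here is the converse, together with (b).

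For an example, take an $h$-regular graph whose vertices are outcomes, and give each outcome $d\ge1$ parentless treatments of its own. Confound each treatment with its own outcome, with the neighboring outcomes, and with their treatments. The active restrictions are the pairs of neighboring outcomes. The diagram is unentangled, and Rule 1 does not apply at the start. There are three cases.

* If $h<2d$, there are too few active restrictions for an assignment, so the model is not $k$-identified for any $k$.
* If $h=2d$, an Eulerian orientation gives an assignment, and counting restrictions shows that no packing has a total weight above one. The model is $k$-identified for some $k$ but is not identified.
* If $h>2d$, uniform weights give $t_v=h/(2d)>1$, and the model is identified.

In the middle case $\kappa=1$ and each outcome has two disjoint auxiliary sets, so Corollary 1 is sharp for $\kappa=1$.

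## 4 Discussion

An acyclic dependence graph gives uniqueness because each system is linear by the time it is reached. Theorem 1 obtains uniqueness from a surplus of independent equations, and the systems may remain nonlinear. Any surplus suffices, however small. The proof does not supply a short formula for the coefficients.

The test is not necessary in general. It charges a restriction to all its front links, although only one of them is the largest for a given solution. We do not claim that it contains the criteria of [12, 13, 15] on its own. It adds to them, and they can be alternated with Rules 1 and 2.

Two questions remain open. The first is whether one can search efficiently over all blocks, since Theorem 1 applies to any block and Rule 2 tries only the largest. The second is whether loads can be defined more economically, so that a single condition covers both Theorem 3 and the tree criterion of [13].

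## Appendix A

**Proof of Lemma 3.**

Add to the directed graph a source for each $w\in Y$, with an edge of weight $\omega_{uw}$ to every $u$ linked to $w$. Then $M_{pw}$ is the sum of the weights of the paths from this source to $p$. By the Lindström–Gessel–Viennot lemma, the determinant is a signed sum of one monomial for each system of chains as in Definition 2. If there is no system, it vanishes.

Conversely, take a system, and let $f(w)$ be the first vertex of $C_w$. The map $f$ is injective. On every cycle of $f$, permute the chains so that $f(w)=w$. The links $\{w,f(w)\}$ now form disjoint loops and paths, and each path has exactly one vertex outside $Y$, at an end.

Working back from that end, there is only one way to give each $w\in Y$ its own link containing $w$. This determines the first vertices, and the directed edges in the monomial then determine the chains. No other system has this monomial, so it does not cancel. □

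**Proof of Lemma 4.**

The last assertion is immediate from (2). Otherwise, choose a linked pair $(a,b)\in S_v\times S_w$ with $\{a,b\}$ as large as possible. Larger links have coefficient zero.

If $a=b$, the coefficient of $\omega_{ab}$ is $T_{va}T_{wa}\ne0$. If $a\ne b$, it is $T_{va}T_{wb}+T_{vb}T_{wa}$. Were the second product nonzero, both $a$ and $b$ would lie in $S_v\cap S_w$, and the loop at $\max(a,b)$ would contradict the choice of $\{a,b\}$. So the coefficient is nonzero in both cases.

For $u\ne v$, the identity $\Pi=I+\Lambda\Pi$ gives

$$T_{vu}=\delta_{uv}+\sum_{u\to c,\ c\ne v}\lambda_{uc}T_{vc},$$

where $\delta_{uv}=0$ if $u\notin P_v$. Thus each $u\in S_v\setminus\{v\}$ lies in $P_v$ or has a child in $S_v\setminus\{v\}$. It follows that there is a live chain $C$ from $a$ to $v$ inside $S_v$. Likewise there is a live chain $D$ from $b$ to $w$ inside $S_w$.

Any other $(a',b')\in C\times D$ has $a'\ge a$ and $b'\ge b$, with at least one inequality strict. Hence $\{a',b'\}$ is larger than $\{a,b\}$ and cannot be a link. So $\{a,b\}$ is a front link. □

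**Proof of Theorem 1.**

For almost every $\theta$, the free coordinates of $\theta$ are algebraically independent over $\mathbb Q$, and all equivalent parameterizations agree on the solved edges. Fix such a $\theta$.

Let $Z\subseteq\mathbb C^d$ be the set of $\delta$, supported on the unsolved edges into $A$, that satisfy $\ell_e=0$ whenever $u(e)>0$. By Lemmas 1 and 2, every equivalent parameterization gives a point of $Z$ that records its coefficients into $A$. It suffices to prove that $|Z|\le2^d$, and that $\delta_v=(\delta_{pv})_{p\in P_v}$ vanishes on $Z$ whenever $t_v>1$.

Fix $\delta\in Z$, and put $F=\mathbb Q(\Lambda)$. For $v\in A$, let

$$W_v=\Big\{\gamma\in\mathbb C^{P_v}:\ \sum_p\Pi_{up}\gamma_p=0\ \text{ for all }u\notin S_v\Big\},\qquad m_v=\dim W_v .$$

Then $\delta_v\in W_v$. Regard the $\ell_e$ with $u(e)>0$ as linear forms in the $N$ free entries of $\Omega$, with coefficients in $F(\delta)$, and let $\rho$ be their rank. Let $s\ge0$ be the transcendence degree of $F(\Omega,\delta)$ over $F(\Omega)$.

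*Step 1: an upper bound on $\rho$.* The space $W_v$ is defined over $F$, so the coordinates of $\delta_v$ are $F$-linear combinations of $m_v$ of them. Hence $F(\delta)$ has transcendence degree at most $\sum_vm_v$ over $F$.

The actual entries of $\Omega$ satisfy $\rho$ independent linear equations over $F(\delta)$. Hence $F(\Omega,\delta)$ has transcendence degree at most $N-\rho$ over $F(\delta)$. Its transcendence degree over $F$ is $N+s$, so

$$\rho+s\le\sum_{v\in A}m_v. \tag{3}$$

*Step 2: each auxiliary set for $v$ gives at least $m_v$ nonzero forms.* Let $E$ be the set of restrictions $e$ with $u(e)>0$ whose form is nonzero. Suppose that $x(v,Y)>0$, $w\in Y$ and $\{v,w\}\notin E$. Since $w\in S_w$, Lemma 4 shows that no vertex of $S_v$ is linked to $w$. For every $\gamma\in W_v$ we therefore have

$$\sum_p\gamma_pM_{pw}=\sum_u\Big(\sum_p\Pi_{up}\gamma_p\Big)\omega_{uw}=0 .$$

By Lemma 3 and algebraic independence, $M_{P_v,Y}$ is invertible at $\theta$. So $\gamma\mapsto\gamma^TM_{P_v,Y}$ maps $W_v$ injectively into the vectors supported on $\{w\in Y:\{v,w\}\in E\}$. This set thus has at least $m_v$ elements. Summing with the weights gives

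$$\sum_{e\in E}u(e)\ \ge\ \sum_{v\in A}t_vm_v. \tag{4}$$

*Step 3: a lower bound on $\rho$.* Group the restrictions in $E$ by the largest link occurring in their form. One form from each group gives a linearly independent family, so there are at most $\rho$ groups. By Lemma 4, the members of a group share a front link, so their uses add up to at most $1$. Hence

$$\rho\ \ge\ \sum_{e\in E}u(e). \tag{5}$$

*Conclusion.* Combining (3), (4) and (5),

$$s+\sum_{v\in A}(t_v-1)\,m_v\le0 .$$

Every term is nonnegative, so every term is zero. If $t_v>1$, then $m_v=0$ and $\delta_v=0$, which proves (b).

Also $s=0$, so every point of $Z$ is algebraic over the countable field $\mathbb Q(\theta)$. A countable complex algebraic set is finite. Since $Z\subseteq\mathbb C^d$ is defined by equations of degree at most two, Bézout's inequality gives $|Z|\le2^d$, which proves (a). □

**Proof of Theorem 2.**

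*Soundness.* In Rule 1, Lemma 2 gives $\delta_v^TM_{P_v,Y}=0$, so $\delta_v=0$ for almost every $\theta$ by Lemma 3. Rule 2 is sound by Theorem 1(b). Once $\Lambda$ is determined, so is $\Omega$.

*Comparison.* The half-trek criterion [6, Theorem 1] requires an order on the variables and, with no edge solved, an auxiliary set $Y_v$ for each $v$. Every $w\in Y_v$ that has an ancestor linked to $v$ must precede $v$.

Suppose the test stops with an unsolved variable, and let $v$ be the first one in this order. The members of $Y_v$ whose chains end in the current $P_v$ form an auxiliary set to which Rule 1 applies, a contradiction. That the condition of [2] implies the half-trek criterion is proved in [6].

*Running time.* There are at most $n$ rounds, and Rule 1 is a maximum-flow problem. For given $v,w,a,b$, Definition 3 constrains each vertex of $C$ and of $D$ individually. So two reachability searches decide whether $\{a,b\}$ is a front link.

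For Rule 2, build for each unsolved $v$ the network from the proof of Lemma 3, with a source for every available $w$. Ask for a nonnegative flow in which exactly $t_v$ units leave at each $p\in P_v$, and at most $t_v$ units pass through each source or vertex.

For $t_v=1$, these flows form a network flow polytope with integer bounds, whose vertices are integral. The network is acyclic, so the integral flows are the systems of disjoint chains in Definition 2. By scaling, the feasible flows are exactly the nonnegative combinations of such systems with total weight $t_v$. The flow through the source $w$ is $\sum_{Y\ni w}x(v,Y)$.

Loads are therefore linear in the flows. Maximizing one $t_v$, subject to all loads being at most $1$ and all total weights at least $1$, is a linear program of polynomial size. □

**Proof of Proposition 1.**

The front links of $\{y_i,y_j\}$ are the pairs $\{x,y_j\}$ with $x\to y_i$ and the pairs $\{x,y_i\}$ with $x\to y_j$. Each treatment has $d$ children, so $\kappa\le d$.

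Any $d$ other outcomes form an auxiliary set for $y_i$. Spread total weight $(m-1)/(2d^2)>1$ uniformly over these sets. Each other outcome is then used by $y_i$ with weight $1/(2d)$. Every restriction has use $1/d$, so this is a packing.

The same weights remain a packing for the remaining outcomes after some have been solved, because solving edges only removes front links. Thus the test marks all edges.

(i) Let $y$ be an outcome, $z\ne y$ a variable, and $W$ a set containing neither. If $z$ is a treatment, then $z\leftrightarrow y$. If $z$ is an outcome, let $x$ be one of its parents. The path $z\leftarrow x\leftrightarrow y$ is open when $x\notin W$, and $z\leftrightarrow x\leftrightarrow y$ is open when $x\in W$. So $W$ does not d-separate $z$ from $y$, even after the directed edges into $y$ are deleted.

(ii) The criterion uses a network with a left and a right copy of each variable. Edges go from child to parent on the left, from left to right along links, and from parent to child on the right. To identify $p\to y$, it deletes that edge on the right. It then needs left and right sets $U,U'$ of a common size $k$ that are joined by fewer than $k$ vertex-disjoint paths.

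By Menger's theorem, such sets are separated by a cut with left part $J$ and right part $J'$, where $|J|+|J'|<k$. Put $B=U\setminus J$ and $B'=U'\setminus J'$. Then $|B|>|J'|$ and $|B'|>|J|$, so both are nonempty.

No member of $B$ is linked to a member of $B'$, so both consist of outcomes. Treatments are linked to everything. Hence $J$ contains all parents of $B$, and $J'$ contains all parents of $B'$ except possibly $p$. Since $x_i\to y_i$ for every $i$, we get $|J|\ge|B|$ and $|J'|\ge|B'|-1$. Therefore

$$|B|\ge|J'|+1\ge|B'|>|J|\ge|B|,$$

a contradiction. □

**Proof of Theorem 3.**

(a) Consider the Jacobian of the $\ell_e$ with respect to $\delta$, at $\delta=0$. Row $\{v,w\}$ has $M_{pw}$ in column $(p,v)$, $M_{qv}$ in column $(q,w)$, and zeros elsewhere. Expand a square minor containing all the columns along the groups of columns that belong to each variable. By Lemma 3, every nonzero term comes from an assignment.

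If there is no assignment, the Jacobian has a nonzero kernel vector at every $\theta$. Moving $\lambda$ by $-\delta$ and $\Omega$ to $T\Omega T^T$ along this vector preserves the restrictions to first order and leaves the covariance matrix unchanged. So the differential of the map from $\theta$ to the covariance matrix is nowhere injective. Its rank is maximal on an open set of full measure. There, by the constant rank theorem, every $\theta$ has infinitely many equivalent parameterizations.

Conversely, if $\kappa\le1$, giving weight $1$ to each set of an assignment yields a packing, and Theorem 1(a) applies.

(b) One direction is Theorem 2. For the other, suppose the test stops with a nonempty set $A$ of unsolved variables. Marking edges only shrinks the family of active restrictions and the sets $L(e)$ and $Q(e)$, so the diagram is still unentangled.

The front links of an active $e$ are the members of $L(e)$, and an inactive restriction has none. Hence $\kappa\le1$. For $v\in A$, the auxiliary sets are exactly the sets of $|P_v|$ variables $w$ with $\{v,w\}$ active.

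If there is no assignment, the model is not identified, by (a). So fix an assignment $(Y_v)$. We record two consequences of the test having stopped.

First, every active restriction is used. Suppose $\{v,w\}$ is not, with $v\in A$. Give weight $1/|P_v|$ to each $|P_v|$-element subset of $Y_v\cup\{w\}$, and weight $1$ to the assigned sets of the other variables. This is a packing with $t_v>1$, so Rule 2 would apply. Thus the number of active restrictions equals the number of unsolved edges.

Second, every $Y_v$ contains a member of $A$, since otherwise Rule 1 would apply. Fix a bijection from $Y_v$ to $P_v$, and let $p_v$ be the image of one such member.

We now construct a nonsingular second solution. Take $\Lambda=0$, so that

$$\ell_{\{v,w\}}=\sum_p\delta_{pv}\omega_{pw}+\sum_q\delta_{qw}\omega_{qv}+\sum_{p,q}\delta_{pv}\delta_{qw}\omega_{pq}.$$

For a small $\eta>0$, let $\delta^*$ equal $\eta$ on the edges $p_v\to v$ and $0$ elsewhere. Set all error variances to $1$, and give the value $\eta$ to every bidirected arc that lies in no $L(e)$. For an active $e=\{v,w\}$, put $c_e=\eta\,\omega_{p_vp_w}$ if $v,w\in A$, and $c_e=0$ otherwise. In the first case $c_e\ne0$, because $\{p_v,p_w\}\in Q(e)$ is a link that lies in no $L(f)$.

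At $\delta^*$, the derivative of $\ell_e$ with respect to $\delta_{pv}$ is $\omega_{pw}$ plus an already fixed term of size $O(\eta)$. The same holds with $v$ and $w$ exchanged. The arcs in $L(e)$ occur in no other equation. We may therefore choose their values so that each $\ell_e$ has any prescribed gradient in $(\delta_v,\delta_w)$.

If $w\in Y_v$ and the bijection sends $w$ to $p$, prescribe the following entries:

* $c_e$ in column $(p_v,v)$;
* $\eta$ in column $(p,v)$, if $p\ne p_v$;
* $0$ elsewhere.

All off-diagonal entries of $\Omega$ are then $O(\eta)$, so $\Omega$ is positive definite for small $\eta$.

The value $\ell_e(\delta^*)$ equals $\nabla\ell_e(\delta^*)\cdot\delta^*$ minus the quadratic part of $\ell_e$ at $\delta^*$. Both equal $\eta c_e$, so $\delta^*$ solves all the equations.

The Jacobian at $\delta^*$ is block diagonal, with one block for each $v\in A$. Each block is triangular. Its diagonal entries equal $\eta$, except for one entry $c_e$, which is nonzero by the choice of $p_v$. So the Jacobian is invertible.

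Inactive restrictions hold identically. By the implicit function theorem, every $\theta$ in an open neighborhood of $(0,\Omega)$ has a real solution $\delta\ne0$ near $\delta^*$. By Lemma 1, the model is not identified. □
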